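\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The exact damping threshold of mixed primal--dual dynamical systems for objectives that are convex only on the feasible set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linearly constrained problem is convex as soon as its objective is convex on the feasible set, yet the theory of accelerated primal--dual dynamics assumes convexity on the whole space. We remove this assumption for the mixed-order system with damping $\alpha/t$, $\alpha>3$, and implicit Hessian damping of Li, Xiao, He and Zhao. The lack of convexity is measured by a constant $\ell\ge0$, which is zero for convex objectives. Without regularization, all trajectories converge for all problems with constant $\ell$ if and only if $(\alpha-1)(\alpha-3)>\alpha\ell^2$. The primal trajectory then has finite length, and the objective residual and feasibility violation are $o(t^{-2})$, although the augmented Lagrangian may have no saddle point. We also find the exact convergence region with a Tikhonov coefficient $a/t^2$, where the limit is the minimum-norm solution. The same region is exact for the associated implicit algorithm when the objective is convex on every translate of the feasible set. The proofs use an energy function with memory and a length estimate for sequences driven by cutting planes.
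\end{abstract}

\section{Introduction}\label{sec1}
Let $f:\R^n\to\R$ have an $L$-Lipschitz gradient, let $A\in\R^{m\times n}$ and $b\in\R^m$, and consider
\begin{equation}\label{P}
\min_{x\in\R^n}f(x)\quad\text{subject to}\quad Ax=b .
\end{equation}
We assume that the solution set $S$ is nonempty and that $f$ is convex \emph{on the feasible set} $\F:=\{x:Ax=b\}$. We write $f^*$ for the optimal value, $x^*:=\operatorname{Proj}_S0$, and
\[
\Omega:=\{(x,\lambda):Ax=b,\ \nabla f(x)+A^\top\lambda=0\}.
\]
Examples are indefinite quadratic programs with a positive semidefinite reduced Hessian, and consensus problems in which nonconvex local costs have a convex sum \cite{Ye}.

For unconstrained convex problems, Su et al.~\cite{Su} related Nesterov's method to the equation $\ddot x+\frac\alpha t\dot x+\nabla f(x)=0$. For $\alpha>3$, its trajectories converge and the objective residual is $o(t^{-2})$ \cite{ACPR,May}. Extensions to problem~\eqref{P} use the augmented Lagrangian
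\[
\mathcal L_\rho(x,\lambda):=f(x)+\ip{\lambda}{Ax-b}+\frac\rho2\|Ax-b\|^2,\qquad\rho\ge0 .
\]
Bo\c t and Nguyen~\cite{BN} proved $\cO(t^{-2})$ rates and trajectory convergence for a second-order primal--dual system. He et al.~\cite{HHF} obtained such rates with a first-order dual equation. In finite dimensions, He et al.~\cite{HHXF1,HHXF2} reached $o(t^{-2})$ for the second-order system and $o(k^{-2})$ for related algorithms.

Li et al.~\cite{LXHZ} combined the mixed-order structure with implicit Hessian damping \cite{ALP} and Tikhonov regularization \cite{ACR}. With $z(t):=x(t)+\beta(t)\dot x(t)$, their system reads
\begin{equation}\label{DS}
\begin{cases}
\ddot x(t)+\dfrac\alpha t\dot x(t)=-\nabla_x\mathcal L_\rho(z(t),\lambda(t))-\epsilon(t)x(t),\\[1.5ex]
\dot\lambda(t)=t\Big(Az(t)-b+\dfrac{3t}{2\alpha}A\dot z(t)\Big),\qquad t\ge t_0>0 .
\end{cases}
\end{equation}
Eliminating $\ddot x$ from the second line gives the explicit form stated in \cite{LXHZ}. Here and throughout, $\alpha>3$ and $\beta(t)=\gamma+\beta/t$, where $\gamma>0$, or $\gamma=0<\beta$. For convex $f$, they proved $\cO(t^{-2})$ rates both for rapidly decaying $\epsilon$ and for $\epsilon(t)=a/t^2$. They also proved convergence to $x^*$ under a lower bound on $a$ and a ball condition on the trajectory. Li and Xiao~\cite{LX} obtained minimum-norm convergence and $o(t^{-2})$ rates without the ball condition for a closely related system; see also \cite{LHX}.

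All these primal--dual results assume that $f$ is convex on $\R^n$, and their energy functions are centered at a saddle point of $\mathcal L_\rho$. A large penalty does not reduce our setting to theirs. When the reduced Hessian is singular, there may be no $\rho$ that makes $\mathcal L_\rho$ convex in $x$ \cite{AW}. For instance, if $f(x)=x_1x_2$ and the constraint is $x_2=0$, then $\mathcal L_\rho(\cdot,\lambda)$ is unbounded below for all $\rho$ and $\lambda$, and different solutions have different multipliers. Proximal primal--dual methods for general nonconvex problems \cite{Hong,ZL} provide stationarity guarantees rather than accelerated rates. Sun et al.~\cite{Sun} list the nonconvex case as a research direction for primal--dual dynamics with implicit Hessian damping.

In \cite{LXHZ}, the convergence of the multiplier is derived from the fact that the implicit Hessian term makes the constraint directions relax rapidly. This suggests that the values of $f$ away from $\F$ matter little. We therefore ask which condition replaces $\alpha>3$ when $f$ is convex only on $\F$.

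We say that $f$ \emph{has defect $\ell\ge0$} if there is $c_0\ge0$ such that
\begin{equation}\label{H}
f(y)\ge f(x)+\ip{\nabla f(x)}{y-x}-\ell\|Ax-b\|\,\|y-x\|-c_0\|Ax-b\|^2
\qquad(x\in\R^n,\ y\in\F).
\end{equation}
Convex functions have defect $0$, and adding a convex function preserves \eqref{H}. Every $f$ in our setting has defect $L/\sigma_A$, where $\sigma_A$ is the least positive singular value of $A$. Indeed, let $u=\operatorname{Proj}_\F x$, so that $\|x-u\|\le\|Ax-b\|/\sigma_A$ and $\|y-u\|\le\|y-x\|$. Then \eqref{H} follows by adding
\begin{align*}
f(y)&\ge f(u)+\ip{\nabla f(x)}{y-u}-L\|x-u\|\,\|y-u\|,\\
f(u)&\ge f(x)+\ip{\nabla f(x)}{u-x}-\tfrac L2\|x-u\|^2 .
\end{align*}
We take $\epsilon(t)=a/t^2$ with $a\ge0$ and define
\begin{equation}\label{astar}
a^*(\alpha,\ell):=\frac{2(5\alpha-9)}{9}\Big(\frac{\alpha\ell^2}{\alpha-1}-(\alpha-3)\Big).
\end{equation}
Our results are the following.
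\begin{itemize}
\item[(i)] Let $a=0$ and $(\alpha-1)(\alpha-3)>\alpha\ell^2$, that is, $a^*(\alpha,\ell)<0$. Then every trajectory converges to a point of $\Omega$, its primal part has finite length, and the objective residual and feasibility violation are $o(t^{-2})$. No growth condition, boundedness of $S$, or second derivative of $f$ is needed.
\item[(ii)] If $a>0$ and $a>a^*(\alpha,\ell)$, the same rates hold and $x(t)\to x^*$.
\item[(iii)] Both statements hold for the implicit algorithm of \cite{LXHZ} if $f$ is convex on every translate of $\F$.
\item[(iv)] If $0\le a\le a^*(\alpha,\ell)$, convergence and the $o(t^{-2})$ feasibility rate fail for a quadratic problem in $\R^2$, in continuous and in discrete time. Thus $a>a^*(\alpha,\ell)$ is necessary and sufficient, whatever the values of $\rho$, $\gamma$ and $\beta$.
\end{itemize}

Several ingredients have precedents. Testing an equation against the difference between the state and its exponential average is a Zames--Falb multiplier argument \cite{ZF}. Working with the projection inequality for $x^*$, rather than with the Tikhonov path, follows \cite{LX,LHX}. Averaging over directions to bound a length goes back to Manselli and Pucci~\cite{MP} and the theory of self-contracted curves \cite{DDDL,ST}. Our trajectories need not be self-contracted, so we prove a different length estimate (Lemma~\ref{lem:cuts}).

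Section~\ref{sec2} treats the dynamical system and Section~\ref{sec3} the algorithm. Section~\ref{sec4} gives the example proving necessity, and Section~\ref{sec5} concludes.

\section{Convergence Analysis of the Dynamical System}\label{sec2}
In its explicit form, \eqref{DS} has a vector field that is globally Lipschitz on compact time intervals, so solutions are global and unique. We make two reductions. The component of $\lambda$ in $\ker A^\top$ is constant and does not act on $x$, so we assume that $A$ is onto. We also absorb $\frac\rho2\|Ax-b\|^2$ into $f$ and take $\rho=0$. This preserves \eqref{H}, $S$, $\Omega$ and the rates to be proved.

For $u\in\F$, define the residual and the least-squares multiplier
\[
\varphi(u):=f(u)-f^*,\qquad \Lambda(u):=-(AA^\top)^{-1}A\nabla f(u).
\]
Then $\varphi\ge0$ is convex, $\Lambda$ is Lipschitz, and $\Omega=\{(u,\Lambda(u)):u\in S\}$. With $A^\dagger:=A^\top(AA^\top)^{-1}$, we have, uniformly in $u\in\F$ and $r\in\R^m$,
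\begin{equation}\label{exp}
f(u+A^\dagger r)-f^*=\varphi(u)-\ip{\Lambda(u)}{r}+\cO(\|r\|^2).
\end{equation}
We first show that the defect controls how the multiplier varies among approximate solutions.

\begin{lemma}\label{lem:mult}
Let $f$ have defect $\ell$ and let $\ell_1>\ell$. There is $C_1>0$ such that the function $\chi(p,\lambda):=C_1(\varphi(p)+\|\lambda-\Lambda(p)\|^2)$ satisfies
\begin{equation}\label{mult}
\|\lambda_1-\lambda_0\|^2\le\ell_1^2\|p_1-p_0\|^2+\chi(p_0,\lambda_0)+\chi(p_1,\lambda_1)
\qquad(p_i\in\F,\ \lambda_i\in\R^m).
\end{equation}
\end{lemma}
\begin{proof}
Fix $r\in\R^m$ and put $p_s=p_0+s(p_1-p_0)$, $z_s=p_s+A^\dagger r$ and $\psi(s)=f(z_s)$. We have
\[
\ip{\nabla f(z_s)}{z_s-p_0}=s\psi'(s)+f(z_s)-f(p_s)+\cO(\|r\|^2).
\]
Hence \eqref{H}, with $x=z_s$ and $y=p_0$, gives
\[
s\psi'(s)\ge-s\ell\|r\|\,\|p_1-p_0\|-\varphi(p_0)-C\|r\|^2 .
\]
Divide by $s$, integrate over $[\delta,1]$, and apply \eqref{exp} at both ends. Since $\|\Lambda(p_\delta)-\Lambda(p_0)\|\le C\delta\|p_1-p_0\|$, we obtain
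\[
\ip{\Lambda(p_1)-\Lambda(p_0)}{r}\le(\ell+C\delta)\|r\|\,\|p_1-p_0\|+C_\delta\big(\varphi(p_0)+\varphi(p_1)+\|r\|^2\big).
\]
Optimizing over $r$ yields
\[
\|\Lambda(p_1)-\Lambda(p_0)\|\le(\ell+C\delta)\|p_1-p_0\|+2C_\delta\sqrt{\varphi(p_0)+\varphi(p_1)} .
\]
Choose $\delta$ with $\ell+C\delta<\ell_1$, and use the triangle and Young inequalities.
\end{proof}

We now pass to the time $\tau=\ln t$, and a prime denotes $d/d\tau$. Set
\[
d:=\alpha-1>2,\qquad \kappa:=\frac{2\alpha}3,\qquad q:=\kappa-2>0,
\]
so that $a^*(\alpha,\ell)=(d+q)(\kappa\ell^2/d-q)$. Along a trajectory, let
\[
T:=t^2,\quad v:=t\dot x,\quad \eta:=\frac{\beta(t)}t,\quad r:=Az-b,\quad w:=\frac{Tr}\kappa,\quad \mu:=\lambda-w,
\]
and $G:=T(\nabla f(z)+A^\top\lambda)$. Then \eqref{DS} becomes
\begin{equation}\label{log}
x'=v,\qquad v'=-dv-ax-G,\qquad \mu'=qw,\qquad z=x+\eta v .
\end{equation}
We also put
\[
u:=\operatorname{Proj}_\F z,\qquad e:=\lambda-\Lambda(u),\qquad P:=T\varphi(u),\qquad \Phi:=T\big(f(z)-f^*+\ip\lambda r\big),
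\]
and measure the size of the state by
\[
N:=\big(P+\|v\|^2+\|w\|^2+\|e\|^2+a\|x-x^*\|^2\big)^{1/2}.
\]
By \eqref{exp}, the relation $N\to0$ implies
\begin{equation}\label{rates}
|f(z(t))-f^*|=o(t^{-2}),\qquad \|Az(t)-b\|=o(t^{-2}),\qquad \|\dot x(t)\|=o(t^{-1}).
\end{equation}

All estimates below are asserted for times beyond a fixed large time. Unless stated otherwise, this time, the constants $C,c>0$ and the terms $o(1)$ depend only on the problem and the parameters. For example, $c/T\le\eta\le C/t$ and $|\eta'|\le C\eta$.

\begin{lemma}\label{lem:basic}
Let $f$ have defect $\ell$. Then, uniformly in $y\in\F$,
\begin{gather}
\|x-u\|\le o(1)(\|v\|+\|w\|),\qquad \Phi=P+\kappa\ip ew+o(1)\|w\|^2,\label{S1}\\
T\|e\|^2\le C\eta\|G\|^2+o(1)\|w\|^2,\label{S2}\\
-\ip G{x-y}\le-P+T\varphi(y)+\kappa\ell\|w\|\,\|x-y\|+o(1)(N^2+\eta\|G\|^2).\label{S3}
\end{gather}
Moreover, the function $H:=\frac12\|v\|^2+\frac a2(\|x\|^2-\|x^*\|^2)+\Phi-\frac\kappa2\|w\|^2$ satisfies
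\begin{equation}\label{dH}
H'\le-d\|v\|^2+2\Phi+\kappa q\|w\|^2-\frac\eta2\|G\|^2+o(1)(\|v\|^2+a\|x\|^2).
\end{equation}
\end{lemma}
\begin{proof}
Since $z=u+A^\dagger r$, \eqref{S1} follows from \eqref{exp}. The identity $(AA^\top)^{-1}AG/T=e+\cO(\|r\|)$ and the bound $\eta\ge c/T$ give \eqref{S2}. In particular,
\begin{equation}\label{PhiP}
\|e\|^2+|\Phi-P|\le o(1)(N^2+\eta\|G\|^2).
\end{equation}
By \eqref{H},
\[
\ip G{z-y}\ge\Phi-T\varphi(y)-\kappa\ell\|w\|\,\|z-y\|-C\|w\|^2/T .
\]
Substituting $z=x+\eta v$ and using \eqref{PhiP} proves \eqref{S3}. Finally, $\lambda'=w'+qw$ gives $\Phi'=2\Phi+\ip G{z'}+\kappa\ip{w'+qw}{w}$. Thus
\[
H'=-d\|v\|^2+2\Phi+\kappa q\|w\|^2+\ip G{z'-v},\qquad z'-v=(\eta'-d\eta)v-\eta ax-\eta G .
\]
Young's inequality yields \eqref{dH}.
\end{proof}

The term $\kappa q\|w\|^2$ in \eqref{dH} has the wrong sign. We compensate for it by comparing the trajectory with its own past. Assume for the rest of this section that
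\begin{equation}\label{cond}
f\text{ has defect }\ell,\qquad a\ge0,\qquad a>a^*(\alpha,\ell).
\end{equation}
Fix $\ell_1>\ell$ with $a_1:=a^*(\alpha,\ell_1)<a$, and take $\chi$ from Lemma~\ref{lem:mult}. For $\zeta\in[0,+\infty]$ let
\[
D_\zeta:=\{y\in\F:\varphi(y)\le\zeta^2\},
\]
so that $D_0=S$ and $D_\infty=\F$. Given $\zeta$ and a starting time $\sigma$, put $p:=\operatorname{Proj}_{D_\zeta}u$ and $\varrho:=\|u-p\|$. Note that $\varphi(p)\le\varphi(u)$. For $\tau\ge\sigma$, define a probability measure on $D_\zeta\times\R^m$ by
\[
\pi_\tau:=\mathrm e^{-q(\tau-\sigma)}\delta_{(p(\sigma),\mu(\sigma))}+\int_\sigma^\tau q\,\mathrm e^{-q(\tau-s)}\delta_{(p(s),\lambda(s))}\,ds .
\]
It solves $\pi'=q(\delta_{(p,\lambda)}-\pi)$. Since $\mu'=q(\lambda-\mu)$, its mean is $(y,\mu)$, where $y\in D_\zeta$ and $y'=q(p-y)$. Set
\[
\xi:=x-y,\qquad \Psi:=T\!\int\varphi(\tilde p)\,d\pi_\tau,\qquad
J:=\int\Big(\ell_1^2\|\tilde p-y\|^2-\|\tilde\lambda-\mu\|^2+\chi(\tilde p,\tilde\lambda)\Big)d\pi_\tau ,
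\]
where $(\tilde p,\tilde\lambda)$ is the integration variable. Jensen's inequality gives $T\varphi(y)\le\Psi$. Integrating \eqref{mult} in both pairs gives $J\ge0$. Integrating it in one pair, with the other equal to $(u,\Lambda(u))$, gives
\begin{equation}\label{J1}
\|w-e\|^2=\|\Lambda(u)-\mu\|^2\le\ell_1^2\|u-y\|^2+J+C_1\varphi(u).
\end{equation}
Differentiating the moments of $\pi_\tau$, we find
\begin{equation}\label{J2}
J'=q\big(-J+\ell_1^2\|p-y\|^2-\|w\|^2+\chi(p,\lambda)\big),\qquad \Psi'=(2-q)\Psi+qT\varphi(p).
\end{equation}
Finally, for $\bar y\in\F$, let
\begin{gather*}
B:=\ip v\xi+\frac{d+q}2\|\xi\|^2+\frac a{2q}(\|y\|^2-\|x^*\|^2),\qquad
B_{\bar y}:=\ip v{x-\bar y}+\frac d2\|x-\bar y\|^2,\\
Q:=\|v\|^2+\|w\|^2+\|e\|^2+a\|x-x^*\|^2+\|\xi\|^2+J .
\end{gather*}
The symbol $\cR$ denotes any term that satisfies, uniformly in $\sigma$, $\zeta$ and $\bar y$,
\[
|\cR|\le o(1)(P+Q+a)+C\varrho\,(\sqrt Q+\varrho+a).
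\]

\begin{lemma}\label{lem:energy}
Assume \eqref{cond}. For sufficiently small $\delta>0$, let $d_1:=d-\delta>2$ and
\[
V:=H+d_1B+\kappa\Big(1+\frac d{2q}\Big)J+\delta^2aB_{x^*},\qquad
\Gamma:=\Big\langle x^*,\,x-x^*+\frac{d_1}q(y-x^*)\Big\rangle .
\]
Then
\begin{gather}
cQ+\cR\le V-P-a\Gamma\le CQ+\cR,\label{V1}\\
V'\le-(d_1-2)P+d_1\Psi-cQ-\frac\eta4\|G\|^2-\delta^2a^2\ip{x^*}{x-x^*}+\cR .\label{V2}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{S1},
\begin{equation}\label{square}
\Phi-\frac\kappa2\|w\|^2=P+\frac\kappa2\|e\|^2-\frac\kappa2\|w-e\|^2+o(1)\|w\|^2 .
\end{equation}
Expanding $\|x\|^2$ and $\|y\|^2$ about $x^*$ gives the upper bound in \eqref{V1}. By \eqref{J1}, $\|w-e\|^2\le\ell_1^2\|\xi\|^2+J+\cR$. Therefore
\[
V-P-a\Gamma\ge\frac\kappa2(\|e\|^2+J)+\mathcal Q_\delta+\cR,
\]
where $\mathcal Q_\delta$ is a quadratic form in $(v,\xi,\sqrt a(x-x^*))$ depending continuously on $\delta$, and
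\begin{align*}
\mathcal Q_0&=\frac12\|v\|^2+d\ip v\xi+\frac{d(d+q)-\kappa\ell_1^2}2\|\xi\|^2+\frac a2\|x-x^*\|^2+\frac{ad}{2q}\|x-x^*-\xi\|^2\\
&=\frac12\|v+d\xi\|^2+\frac{d(a-a_1)}{2(d+q)}\|\xi\|^2+\frac{a(d+q)}{2q}\Big\|x-x^*-\frac d{d+q}\xi\Big\|^2 .
\end{align*}
As $a>a_1$, we have $\mathcal Q_\delta\ge c(\|v\|^2+\|\xi\|^2+a\|x-x^*\|^2)$ for small $\delta$. The bound on $\|w-e\|^2$ controls the remaining term $\|w\|^2$ of $Q$. This proves \eqref{V1}.

For the derivative, write $\widetilde\cR=\cR+o(1)\eta\|G\|^2$. From \eqref{log} and $y'=q\xi+q(p-x)$ we get
\[
B'=\|v\|^2-\big(a+q(d+q)\big)\|\xi\|^2-\ip G\xi+\cR .
\]
Also, $\chi(p,\lambda)\le C(P/T+\|e\|^2+\varrho^2)$ is of type $\widetilde\cR$. Lemma~\ref{lem:basic}, \eqref{PhiP} and \eqref{J2} now give
\begin{equation}\label{four}
\begin{aligned}
H'&\le-d\|v\|^2+2P+\kappa q\|w\|^2-\tfrac\eta2\|G\|^2+\widetilde\cR,\\
B'&\le\|v\|^2-\big(a+q(d+q)-\tfrac12\kappa\ell_1^2\big)\|\xi\|^2+\tfrac\kappa2\|w\|^2-P+\Psi+\widetilde\cR,\\
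J'&\le q\big(-J+\ell_1^2\|\xi\|^2-\|w\|^2\big)+\widetilde\cR,\\
B_{\bar y}'&\le\|v\|^2-a\ip x{x-\bar y}-P+T\varphi(\bar y)+\kappa\ell\|w\|\,\|x-\bar y\|+\widetilde\cR .
\end{aligned}
\end{equation}
Add the first three lines with their weights in $V$. Since $d(a+q(d+q))-(d+q)\kappa\ell_1^2=d(a-a_1)$, the sum is at most
\[
-\delta\|v\|^2-\frac{\delta\kappa}2\|w\|^2-\big(d(a-a_1)-C\delta\big)\|\xi\|^2-\kappa qJ-(d_1-2)P+d_1\Psi-\frac\eta2\|G\|^2+\widetilde\cR .
\]
The fourth line gives
\[
aB_{x^*}'\le C(\|v\|^2+\|w\|^2)-\frac{a^2}2\|x-x^*\|^2-a^2\ip{x^*}{x-x^*}+\widetilde\cR .
\]
Multiply this by $\delta^2$, add, and take $\delta$ small. By \eqref{S2}, a part of $-\frac\eta2\|G\|^2$ supplies the term $-c\|e\|^2$, and \eqref{V2} follows.
\end{proof}

We extract two estimates from this lemma. The first limits the growth of $N$. The second shows that $N$ decays while the trajectory stays near a low sublevel set.

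\begin{lemma}\label{lem:two}
Assume \eqref{cond}. There is $\nu_0\in(0,1)$ such that, for $\tau\ge\sigma$ and $0\le\zeta<+\infty$,
\begin{equation}\label{growth}
N(\tau)\le C\mathrm e^{\nu_0(\tau-\sigma)}\big(N(\sigma)+\dist(u(\sigma),D_\zeta)+\sqrt a\big)+C\mathrm e^\tau\zeta .
\end{equation}
If $a=0$, then also
\begin{equation}\label{decay}
N(\tau)\le C\mathrm e^{-c(\tau-\sigma)}N(\sigma)+C\sup_{s\in[\sigma,\tau]}\dist(u(s),D_\zeta)+C\mathrm e^\tau\zeta .
\end{equation}
\end{lemma}
\begin{proof}
At time $\sigma$ we have $\xi=x-p$ and $J=\chi(p,\mu)$, so $P+Q\le C(N^2+\varrho^2)$ there.

For \eqref{growth}, build $V$ with the set $D_\infty$. Then $p=u$, $\varrho=0$ and $\Psi(\sigma)=P(\sigma)$. Let $\bar y\in\F$. Applying Young's inequality to the terms containing $x^*$, we obtain from \eqref{J2}, \eqref{V1}, \eqref{V2} and \eqref{four} that
\begin{align*}
V'-2V&\le d_1(\Psi-P)-cQ+Ca-\tfrac\eta4\|G\|^2+\cR,\\
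\Psi'-2\Psi&=q(P-\Psi),\\
B_{\bar y}'-2B_{\bar y}&\le-P-\|x-\bar y\|^2+C(Q+a)+T\varphi(\bar y)+\widetilde\cR .
\end{align*}
Set
\[
W:=V+\frac{d_1+\delta_1/2}{q}\Psi+\delta_1B_{\bar y}+C_2a,
\]
with $\delta_1>0$ small and $C_2$ large. By \eqref{V1}, $W$ lies between two positive multiples of $P+Q+\Psi+\|x-\bar y\|^2+a$. The three relations above give
\[
W'-2W\le-\frac{\delta_1}2(P+\Psi)-\delta_1\|x-\bar y\|^2-cQ-a+\delta_1T\varphi(\bar y)+\cR\le-c'W+\delta_1T\varphi(\bar y)
\]
for some $c'\in(0,1)$. Gronwall's inequality with $\bar y=\operatorname{Proj}_{D_\zeta}u(\sigma)$ proves \eqref{growth} with $\nu_0=1-c'/2$.

For \eqref{decay}, build $V$ with the set $D_\zeta$, so that $\Psi\le T\zeta^2$. As $a=0$, Lemma~\ref{lem:energy} gives
\[
c(P+Q)-C\varrho^2\le V\le C(P+Q+\varrho^2),\qquad V'\le-cV+C\varrho^2+dT\zeta^2 .
\]
Gronwall's inequality completes the proof.
\end{proof}

When $a=0$, the energy $V$ does not control the position of $x$, and the trajectory could drift along $S$. The next lemma will exclude this. It concerns a point that is repeatedly cut off by a half-space, respects all earlier cuts up to a small error, and moves by at most $M$ times the depth of each cut. The constant $M$ and the directions of motion are arbitrary. The notation is local to the lemma.

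\begin{lemma}\label{lem:cuts}
For every integer $j\ge0$ and every $M\ge1$ there is $\varepsilon\in(0,1)$ with the following property. For $0\le k\le K$, let $u_k,n_k\in\R^j$ with $\|n_k\|\le1$, and let $h_k>0$. Put
\[
s_k:=\sum_{i<k}h_i,\qquad g_k(y):=h_k+\ip{n_k}{y-u_k}.
\]
Suppose that
\begin{equation}\label{cuts}
\|u_l-u_k\|\le M(s_l-s_k),\qquad g_k(u_l)\le\varepsilon(s_l-s_k)\qquad(0\le k<l\le K).
\end{equation}
Then $\max_kg_k(u_0)\ge\varepsilon s_{K+1}$.
\end{lemma}
\begin{proof}
We use induction on $j$. For $j=0$ take $\varepsilon=1/2$. Then \eqref{cuts} with $l=k+1$ forces $K=0$, and the claim holds. Now let $j\ge1$, let $\varepsilon'$ be the constant for $j-1$, and put $\omega=\varepsilon'/(2M)$. We take $\varepsilon\le\varepsilon'/2$ and decrease it as needed. The constants $c_1,c_2,c_3\in(0,1)$ below depend only on $j$ and $M$.

For an index interval $I=\{k,\dots,k'\}$, write $|I|=s_{k'+1}-s_k$, $u_I=u_k$ and $s_I=s_k$. Call $I$ \emph{thin} if some unit vector $\mathbf e$ satisfies $|\ip{n_i}{\mathbf e}|\le\omega$ for all $i\in I$.

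\medskip\noindent\textbf{Step 1.} \emph{If $I\setminus\{k'\}$ is thin or empty, then $\max_{i\in I}g_i(u_I)\ge c_1|I|$.}

Call this maximum $\bar g$. Projecting the data of $I\setminus\{k'\}$ onto $\mathbf e^\perp$ changes each $g_i(u_l)$ by at most $\frac{\varepsilon'}2|s_l-s_i|$. The induction hypothesis therefore applies and gives $\frac{\varepsilon'}2(s_{k'}-s_k)\le\bar g$. Moreover, $h_{k'}\le\bar g+M(s_{k'}-s_k)$. Hence we may take $c_1=\varepsilon'/(5M)$.

\medskip\noindent\textbf{Step 2.} \emph{Every interval $I$ contains indices $i,l$ with $g_i(u_l)\ge c_2|I|$.}

Split $I$, from the left, into shortest possible intervals that are not thin, called blocks, and a remainder that is thin or empty. If the remainder has length at least $|I|/2$, apply Step~1 to it. Otherwise, the blocks have total length at least $|I|/2$.

In each block $I'$, choose $i'$ with $g_{i'}(u_{I'})\ge c_1|I'|$, and consider the affine functions
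\[
F=g_{i'}+\sum_{i\in I'}\gamma_ig_i,\qquad \gamma_i\ge0,\qquad \sum_i\gamma_i\le\frac{c_1}{2M}.
\]
Since $g_i(u_{I'})\ge-M|I'|$ for $i\in I'$, each such $F$ satisfies
\begin{equation}\label{block}
F(u_{I'})\ge\frac{c_1}2|I'|,\qquad F(u_{I''})\le2\varepsilon(s_{I''}-s_{I'})\quad\text{for every later block }I''.
\end{equation}
As $I'$ is not thin, we can select $j$ of its vectors $n_i$, each at distance more than $\omega$ from the span of the preceding ones. The gradients of the functions $F$ thus fill a subset of the ball of radius $2$ whose volume is at least $(c_1\omega/2M)^j/j!$.

Averaging over this ball, we find a vector $\vartheta$ and blocks $I_1<\dots<I_r$, of total length at least $c_3|I|$, with associated functions $F_1,\dots,F_r$ that all have gradient $\vartheta$. By \eqref{block},
\[
F_r(u_{I_1})=F_r(u_{I_r})+\sum_{p<r}\big(F_p(u_{I_p})-F_p(u_{I_{p+1}})\big)\ge\Big(\frac{c_1c_3}2-2\varepsilon\Big)|I| .
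\]
The function $F_r$ is a nonnegative combination of the $g_i$ with total weight at most $2$. The claim follows with $c_2=c_1c_3/8$, provided $\varepsilon\le c_2$.

\medskip\noindent\textbf{Step 3.} Translate so that $u_0=0$, let $\bar g=\max_kg_k(0)>0$, and assume $\varepsilon\le c_2/8$. Since $h_k\le\bar g+Ms_k$,
\begin{equation}\label{nojump}
s_{k+1}\le\bar g+(M+1)s_k .
\end{equation}
We may assume $s_{K+1}\ge8\bar g/c_2$. Let $k_0$ be the first index with $s_k\ge8\bar g/c_2$. Let $k_p\le K+1$ be the first index with $s_k\ge2s_{k_{p-1}}$, for $p=1,\dots,r$, where $r$ is maximal. Put $R_p=s_{k_p}$. By \eqref{nojump},
\[
s_{K+1}<2R_r\le48M(6M)^r\,\bar g/c_2 .
\]
It remains to bound $r$. For $1\le p\le r$, Step~2 gives $i_p,l_p\in\{k_{p-1},\dots,k_p-1\}$ with $g_{i_p}(u_{l_p})\ge c_2R_p/2$. The points $y_p=u_{l_p}/R_p$ lie in the ball of radius $M$. For $p<p'$, the point $R_py_{p'}$ lies on the segment $[0,u_{l_{p'}}]$, so
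\[
g_{i_p}(R_py_{p'})\le\bar g+\varepsilon R_p\le c_2R_p/4 .
\]
Thus $\|y_p-y_{p'}\|\ge c_2/4$, and a volume comparison gives $r\le(1+8M/c_2)^j$. Hence $s_{K+1}\le C(j,M)\bar g$, and a last decrease of $\varepsilon$ finishes the proof.
\end{proof}

We can now treat the unregularized system.

\begin{theorem}\label{thm:zero}
Let $f$ have defect $\ell$, let $\epsilon\equiv0$, and suppose that
\[
\alpha>3,\qquad(\alpha-1)(\alpha-3)>\alpha\ell^2 .
\]
Then every trajectory $(x(t),\lambda(t))$ of \eqref{DS} converges to a point of $\Omega$, the rates \eqref{rates} hold, and $\int_{t_0}^{+\infty}\|\dot x(t)\|\,dt<+\infty$.
\end{theorem}
\begin{proof}
Condition \eqref{cond} holds with $a=0$. Put $E(\tau)=\mathrm e^{-\tau}N(\tau)$. Besides Lemma~\ref{lem:two}, we use only that, for $\tau\ge\sigma$,
\begin{equation}\label{move}
u(\tau)\in D_{2E(\tau)},\qquad \|u(\tau)-u(\sigma)\|\le C\,\mathcal I(\sigma,\tau),
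\end{equation}
where $\mathcal I(\sigma,\tau):=N(\sigma)+\int_\sigma^\tau N(s)\,ds+N(\tau)$. These facts follow from $P\le N^2$, $x'=v$ and \eqref{S1}. Taking $\zeta=2E(\sigma)$ in \eqref{growth} gives
\begin{equation}\label{mono}
E(\tau)\le C_3E(\sigma)\qquad(\tau\ge\sigma).
\end{equation}
We show that $N$ is integrable. By \eqref{mono}, we may assume that $N$ never vanishes. For a small $\delta_2>0$, call a time $\tau$ \emph{active} if
\[
\dist\big(u(\tau),D_{\delta_2E(\tau)}\big)\ge\delta_2N(\tau).
\]

\medskip\noindent\textbf{Step 1: inactive intervals.} Suppose that $[\sigma,\sigma+\Theta]$ contains no active time. By \eqref{mono} and by \eqref{decay} with $\zeta=C_3\delta_2E(\sigma)$,
\[
N(\sigma+\Theta)\le C\big(\mathrm e^{-c\Theta}+\delta_2\mathrm e^\Theta\big)N(\sigma).
\]
Fix $\Theta$, and then $\delta_2$, so that the factor is at most $1/2$. If the set of active times is bounded, $N$ decays exponentially and is integrable. Assume that it is unbounded. Starting at any $\sigma$, proceed by intervals of length $\Theta$ until one contains an active time. With \eqref{mono}, this gives an active time $\sigma'\ge\sigma$ such that
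\begin{equation}\label{wait}
\mathcal I(\sigma,\sigma')\le CN(\sigma).
\end{equation}

\medskip\noindent\textbf{Step 2: active times.} We claim that for each active $\sigma$ there are $\hat\sigma\ge\sigma+1$ and $\zeta>0$ such that
\begin{equation}\label{cut}
u(\tau)\in D_\zeta\ \text{ for all }\tau\ge\hat\sigma,\qquad \mathcal I(\sigma,\hat\sigma)\le C\dist(u(\sigma),D_\zeta).
\end{equation}
Fix $\nu\in(\nu_0,1)$. By \eqref{growth} with $\zeta=0$, the function $\mathrm e^{-\nu\tau}N(\tau)$ is bounded on $[\sigma,+\infty)$. Choose $\bar\tau\ge\sigma$ at which it is at least half its supremum, and put $\bar N=N(\bar\tau)$. Then
\begin{equation}\label{env}
N(\tau)\le2\mathrm e^{\nu(\tau-\bar\tau)}\bar N\qquad(\tau\ge\sigma).
\end{equation}
Let $\zeta=\delta_3E(\bar\tau)$. The constant $\delta_3$ is chosen so small that $\zeta\le\delta_2E(\sigma)$ and that the last term of \eqref{growth} at $\tau=\bar\tau$ is at most $\bar N/4$. Since $\nu<1$, \eqref{move} and \eqref{env} give the first part of \eqref{cut} with $\hat\sigma=\bar\tau+\Theta_1$, for a constant $\Theta_1\ge1$. They also give $\mathcal I(\sigma,\hat\sigma)\le C\bar N$.

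Put $h=\dist(u(\sigma),D_\zeta)$. As $\sigma$ is active, $h\ge\delta_2N(\sigma)$. We must show that $\bar N\le Ch$. Let $\Theta_2$ be a large constant. If $\bar\tau-\sigma\le\Theta_2$, the bound follows from \eqref{mono}. Otherwise let $\tau_1=\bar\tau-\Theta_2$. By \eqref{move} and \eqref{env},
\[
N(\tau_1)+\dist(u(\tau_1),D_\zeta)\le h+C\mathrm e^{-\nu\Theta_2}\bar N .
\]
Applying \eqref{growth} between $\tau_1$ and $\bar\tau$ gives
\[
\bar N\le C\mathrm e^{\nu_0\Theta_2}h+C\mathrm e^{-(\nu-\nu_0)\Theta_2}\bar N+\bar N/4,
\]
with $C$ independent of $\Theta_2$. For large $\Theta_2$ this proves the claim.

\medskip\noindent\textbf{Step 3: summation.} Alternating \eqref{cut} and \eqref{wait}, we obtain active times $\sigma_k\uparrow+\infty$ and levels $\zeta_k$ with the following properties. With $u_k=u(\sigma_k)$ and $h_k=\dist(u_k,D_{\zeta_k})>0$,
\[
u_l\in D_{\zeta_k}\quad(l>k),\qquad \|u_{k+1}-u_k\|+\int_{\sigma_k}^{\sigma_{k+1}}N(s)\,ds\le Mh_k,
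\]
where $M\ge1$ does not depend on $k$. Let $n_k=(u_k-\operatorname{Proj}_{D_{\zeta_k}}u_k)/h_k$. The function $g_k$ of Lemma~\ref{lem:cuts} is nonpositive on the convex set $D_{\zeta_k}$, which contains $x^*$ and all $u_l$ with $l>k$. The lemma therefore gives
\[
\varepsilon\sum_{k\le K}h_k\le\max_{k\le K}g_k(u_0)\le\|u_0-x^*\|\qquad\text{for every }K .
\]
Thus $N$ is integrable.

By \eqref{mono}, $N(\tau)\le C\int_{\tau-1}^\tau N(s)\,ds\to0$, which proves \eqref{rates}. Since $\|x'\|\le N$, the curve $x$ has finite length and converges to some $x^\infty$. Then $u\to x^\infty$ and $\varphi(u)\to0$, so $x^\infty\in S$. Finally, $\lambda=\Lambda(u)+e\to\Lambda(x^\infty)$.
\end{proof}

\begin{remark}
The assumption on $\alpha$ in Theorem~\ref{thm:zero} can be written as
\[
\alpha>2+\frac{\ell^2}2+\sqrt{\Big(2+\frac{\ell^2}2\Big)^2-3}.
\]
For convex $f$ it reduces to $\alpha>3$. In that case the theorem improves the $\cO(t^{-2})$ rates of \cite{LXHZ} and adds convergence with finite length. In general, $\alpha\ge4+L^2/\sigma_A^2$ is sufficient.
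\end{remark}

We turn to the critical Tikhonov coefficient, which permits smaller values of $\alpha$.

\begin{theorem}\label{thm:pos}
Let $f$ have defect $\ell$, let $\alpha>3$, and let $\epsilon(t)=a/t^2$ with $a>\max\{0,a^*(\alpha,\ell)\}$. Then every trajectory of \eqref{DS} converges to a point $(x^*,\lambda^\infty)\in\Omega$, and the rates \eqref{rates} hold.
\end{theorem}
\begin{proof}
We first show that for every $\varepsilon>0$ there is $C_\varepsilon$ with
\begin{equation}\label{EB}
\dist(u,S)\le\varepsilon(1+\|u-x^*\|)+C_\varepsilon\varphi(u)\qquad(u\in\F).
\end{equation}
Otherwise, there are points $u_i$ violating this with $C_\varepsilon=i$. With $R_i=\|u_i-x^*\|$, they satisfy $\varphi(u_i)\le R_i/i$. A cluster point of $(u_i)$ would belong to $S$, which contradicts $\dist(u_i,S)>\varepsilon$. So $R_i\to+\infty$, and we may assume $(u_i-x^*)/R_i\to\bar u$. Convexity of $\varphi$ gives $x^*+s\bar u\in S$ for all $s\ge0$. Then $\dist(u_i,S)=o(R_i)$, again a contradiction.

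Fix $\sigma$ and build $V$ with $D_0=S$, so that $\Psi=0$ and $\varrho=\dist(u,S)$. From now on $o(1)$ may depend on the trajectory. By \eqref{growth}, $N=\cO(t)$, hence $\|u-x^*\|=o(T)$. Multiplying \eqref{EB} by $\varrho\le\|u-x^*\|$ yields
\[
\varrho^2\le C\varepsilon(1+N^2)+C_\varepsilon\frac{\|u-x^*\|}{T}P .
\]
As $\varepsilon$ is arbitrary, $\varrho^2=o(1)(1+N^2)$. With $Z=P+Q$, it follows that $\cR=o(1)(1+Z)$.

Since $p,y\in S$, the projection inequality for $x^*$ gives $\ip{x^*}{y-x^*}\ge0$ and $\ip{x^*}{x-x^*}\ge-\|x^*\|\,\|x-p\|$. Lemma~\ref{lem:energy} thus becomes
\[
cZ-o(1)\le V\le C(Z+\sqrt Z)+o(1),\qquad V'\le-cZ+o(1).
\]
For every $\varepsilon>0$ there is therefore $c_\varepsilon>0$ such that, at large times, $V\ge\varepsilon$ implies $V'\le-c_\varepsilon$. Hence $\limsup V\le0$, and so $Z\to0$ and $N\to0$. This gives \eqref{rates}, $x\to x^*$ and $\lambda\to\Lambda(x^*)$.
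\end{proof}

\section{The Implicit Primal--Dual Algorithm and Its Convergence Analysis}\label{sec3}
Let $s>0$, $2\le\theta<3$, $\beta_k=\gamma/\sqrt s+\beta/(ks)$ and $z_k=x_k+\beta_k(x_k-x_{k-1})$. After its auxiliary variables are eliminated, the scheme of \cite{LXHZ} reads, for $k\ge K_0$,
\begin{equation}\label{ALG}
\begin{cases}
(k+\alpha-\theta)(x_{k+1}-x_k)=(k-\theta)(x_k-x_{k-1})-ks\big(\nabla_x\mathcal L_\rho(z_{k+1},\lambda_{k+1})+\epsilon_kx_{k+1}\big),\\[1ex]
\lambda_{k+1}=\lambda_k+ks\Big(Az_{k+1}-b+\dfrac{3(k+1-\theta)}{2\alpha}A(z_{k+1}-z_k)\Big),
\end{cases}
\end{equation}
with $x_{K_0-1}=x_{K_0}$. We take $\epsilon_k=a/(sk^2)$.

To replace the chain rule, we assume in this section that $f$ is convex on every translate of $\F$. This holds, for example, for the sum of a convex function and a quadratic whose Hessian is positive semidefinite on $\ker A$. It implies
\begin{equation}\label{twopoint}
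f(\bar z)-f(z)\le\ip{\nabla f(\bar z)}{\bar z-z}+C\|A(\bar z-z)\|\,\|\bar z-z\|\qquad(z,\bar z\in\R^n).
\end{equation}
To see this, pass through $z+A^\dagger A(\bar z-z)$. Use the Lipschitz continuity of $\nabla f$ on the first segment and convexity on the second.

Each step of \eqref{ALG} amounts to finding a stationary point $z_{k+1}$ of $f+\frac{\theta_k}2\|A\cdot\|^2+\frac{\delta_k}2\|\cdot\|^2$ plus a linear term, where $\theta_k\to+\infty$ and $\delta_k$ has a positive limit. By \eqref{twopoint}, this function is strongly convex for large $k$. Hence the scheme is well defined when $K_0$ is large.

\begin{theorem}\label{thm:alg}
Let $f$ have defect $\ell$ and be convex on every translate of $\F$. Let $\alpha>3$, $a\ge0$ and $a>a^*(\alpha,\ell)$. Then every sequence $(x_k,\lambda_k)$ satisfying \eqref{ALG} converges to a point of $\Omega$, and
\[
|f(z_k)-f^*|=o(k^{-2}),\qquad\|Az_k-b\|=o(k^{-2}),\qquad\|x_{k+1}-x_k\|=o(k^{-1}).
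\]
If $a=0$, then $\sum_k\|x_{k+1}-x_k\|<+\infty$. If $a>0$, then $x_k\to x^*$.
\end{theorem}
\begin{proof}
We make the reductions of Section~\ref{sec2} and set
\[
h=\frac1{k+1-\theta},\quad T_k=sk(k+1-\theta),\quad v_k=(k-\theta)(x_k-x_{k-1}),\quad \eta_k=\frac{\beta_k}{k-\theta},
\]
and $G_{k+1}=T_k(\nabla f(z_{k+1})+A^\top\lambda_{k+1})$. The quantities $r,w,\mu,u,e,P,\Phi,H,N$ are defined as before. We omit the index $k$, mark the index $k+1$ by $+$, and write $\Delta F=F^+-F$. Then \eqref{ALG} becomes
\begin{equation}\label{dlog}
\Delta x=hv^+,\qquad \Delta v=-h(dv^++\tilde a x^++G^+),\qquad \Delta\mu=h\tilde q w^+,\qquad z=x+\eta v,
\end{equation}
where $\tilde a=T\epsilon_k=a(1+\cO(h))$ and $1+h\tilde q=(1+\kappa h)T/T^+$. Since $T/T^+=1-2h+\cO(h^2)$, we have $\tilde q=q+\cO(h)$. Also $c/T\le\eta\le Ch$ and $|\Delta\eta|\le Ch\eta$. The vector $G$ differs from its former definition by a factor that is less than $1$ and tends to $1$. Therefore the pointwise estimates \eqref{S1}--\eqref{S3} and \eqref{PhiP} remain valid.

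\medskip\noindent\textbf{Step 1: the increment of $H$.} By \eqref{twopoint},
\[
\Delta\Phi\le(1-T/T^+)\Phi^++\ip{G^+}{\Delta z}+CT\|\Delta r\|\,\|\Delta z\|+\kappa\ip{\Delta\lambda}{w}.
\]
From \eqref{dlog},
\begin{gather*}
\ip{\Delta\lambda}{w}=\tfrac12\Delta\|w\|^2-\tfrac12\|\Delta w\|^2+h\tilde q\big(\|w^+\|^2-\ip{w^+}{\Delta w}\big),\\
\Delta z=hv^++\eta\Delta v+(\Delta\eta)v^+,\qquad T\|\Delta r\|\le C(\|\Delta w\|+h\|w^+\|).
\end{gather*}
In particular, $\|\Delta z\|\le Ch(\|v^+\|+\|\Delta v\|)$. Thus
\[
CT\|\Delta r\|\,\|\Delta z\|+\kappa h\tilde q\,|\ip{w^+}{\Delta w}|\le\frac\kappa2\|\Delta w\|^2+Ch^2\big(\|v^+\|^2+\|w^+\|^2+\|\Delta v\|^2\big),
\]
while Young's inequality gives
\[
\ip{G^+}{\Delta z-hv^+}\le h\Big[-\frac\eta2\|G\|^2+o(1)(\|v\|^2+a\|x\|^2)\Big]^+ .
\]
Here $[\,\cdot\,]^+$ means evaluation at index $k+1$. Add $\frac12\Delta\|v\|^2=\ip{v^+}{\Delta v}-\frac12\|\Delta v\|^2$ and $\frac a2\Delta\|x\|^2\le ah\ip{x^+}{v^+}$. We obtain
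\begin{equation}\label{ddH}
\begin{aligned}
\Delta H\le{}&h\Big[-d\|v\|^2+2\Phi+\kappa q\|w\|^2-\frac\eta2\|G\|^2\\
&\qquad+o(1)\big(\|v\|^2+a\|x\|^2+\|w\|^2+|\Phi|\big)\Big]^+-\frac14\|\Delta v\|^2 .
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 2: the memory terms.} Start $\pi$ at $\delta_{(p,\mu)}$ at any large index, and let
\[
\pi^+=\frac{\pi+h\tilde q\,\delta_{(p^+,\lambda^+)}}{1+h\tilde q}.
\]
By \eqref{dlog}, its mean is again $(y,\mu)$, and $\Delta y=h\tilde q(p^+-y^+)$. So $J\ge0$ and \eqref{J1} hold. Computing the moments gives
\begin{align*}
\Delta J&=h\tilde q\big[-J+\ell_1^2\|p-y\|^2-\|w\|^2+\chi(p,\lambda)\big]^++\ell_1^2\|\Delta y\|^2-\|\Delta\mu\|^2,\\
\Delta\Psi&=h\big[(2-q+o(1))\Psi+(q+o(1))T\varphi(p)\big]^+ .
\end{align*}
The functions $B$ and $B_{\bar y}$ are quadratic in $(x,v,y)$. Their increments exceed their linearizations at index $k+1$ by at most $|\ip{\Delta v}{\Delta\xi}|$ and $|\ip{\Delta v}{\Delta x}|$, respectively. These two errors and $\|\Delta y\|^2$ are bounded by
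\[
\sqrt h\,\|\Delta v\|^2+Ch^{3/2}[Q+\varrho^2]^+ .
\]
Consequently, each inequality $F'\le\mathcal D$ in \eqref{four} has the counterpart $\Delta F\le h\mathcal D^++o(1)\|\Delta v\|^2$. In the combinations $V$ and $W$, the terms $o(1)\|\Delta v\|^2$ are absorbed by the last term of \eqref{ddH}. Thus \eqref{V1} holds unchanged. The differential inequalities for $V$ and $W$ hold with $\Delta V/h$ and $\Delta W/h$ on the left and index $k+1$ on the right.

\medskip\noindent\textbf{Step 3: conclusion.} Let $\tau_k=\frac12\ln T_k$, so that $\Delta\tau=h+\cO(h^2)$. Since $\sum_kh^2<+\infty$, the discrete Gronwall inequality gives \eqref{growth} and \eqref{decay} at the times $\tau_k$. Extend $u$ and $N$ as constants on each $[\tau_k,\tau_{k+1})$. Both estimates then hold at all large real times, with larger constants.

If $a=0$, \eqref{growth} with $\zeta=\mathrm e^{-\tau_k}N_k$ gives $N^+\le CN$. Hence $\|\Delta x\|\le ChN$, and \eqref{move} holds. The proof of Theorem~\ref{thm:zero} used only \eqref{growth}, \eqref{decay} and \eqref{move} to show that $N$ is integrable and tends to zero. So $\sum_k\|\Delta x\|<+\infty$, and the conclusions follow as there.

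If $a>0$, the proof of Theorem~\ref{thm:pos} gives the same bounds on $V$, together with $\Delta V\le h(-cZ^++o(1))$. For large $k$, $V^+\ge\varepsilon$ therefore implies $V^+\le V-c_\varepsilon h$. As $\sum_kh=+\infty$, we get $\limsup V_k\le0$ and $N_k\to0$.
\end{proof}

\section{An Example Showing That the Threshold Is Exact}\label{sec4}
Consider the problem
\begin{equation}\label{EX}
\min_{x\in\R^2}\ \ell x_1x_2\quad\text{subject to}\quad x_2=0,
\end{equation}
with $A=(0,1)$ and $b=0$. Here $f(y)-f(x)-\ip{\nabla f(x)}{y-x}=\ell(y_1-x_1)(y_2-x_2)$. So $f$ has defect $\ell$ and is affine on every translate of $\F$. Moreover, $S=\F$ and $x^*=0$. Up to a rotation, \eqref{EX} is the consensus problem for two agents with costs $\frac\ell2x^2$ and $-\frac\ell2x^2$.

\begin{theorem}\label{thm:sharp}
Let $\alpha>3$ and $0\le a\le a^*(\alpha,\ell)$. For problem \eqref{EX} and any admissible $\rho,\gamma,\beta$, system \eqref{DS} with $\epsilon(t)=a/t^2$ has a trajectory for which $x(t)$ does not converge and $t^2(Az(t)-b)$ does not tend to zero. If $a<a^*(\alpha,\ell)$, both are unbounded. The same holds for \eqref{ALG}, for every sufficiently large $K_0$.
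\end{theorem}
\begin{proof}
The assumptions force $\ell>0$. We use the notation of Section~\ref{sec2} and Lemma~\ref{lem:basic}, which does not require \eqref{cond}. Here $P=0$, $G_1=\kappa\ell w$ and $w=e-\ell z_1-\mu$. By \eqref{log}, the vector $X=(x_1,v_1,\mu)$ satisfies
\[
X'=\cM X+\mathcal E,\qquad
\cM=\begin{pmatrix}0&1&0\\ \kappa\ell^2-a&-d&\kappa\ell\\ -q\ell&0&-q\end{pmatrix},\qquad
\|\mathcal E\|\le C\Big(|e|+\frac{\|X\|}t\Big).
\]
The characteristic polynomial of $\cM$ is
\[
\varsigma^3+(d+q)\varsigma^2+(a+dq-\kappa\ell^2)\varsigma+aq .
\]
Its roots satisfy
\[
-(\varsigma_1+\varsigma_2)(\varsigma_1+\varsigma_3)(\varsigma_2+\varsigma_3)=(d+q)(a+dq-\kappa\ell^2)-aq=d(a-a^*).
\]
Let $\omega$ be the largest real part of a root, and let $\Pi$ be the spectral projection for the roots with real part $\omega$. If $a<a^*$, the identity shows that $\omega>0$. If $a=a^*$, the polynomial equals $(\varsigma+d+q)(\varsigma^2+\frac{aq}{d+q})$. Then $\omega=0$ and $\Pi$ has rank $2$, while $\dim\ker\cM\le1$. In both cases $\cM\Pi\ne0$.

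The plane $\{v_1=0\}$ is not invariant under $\cM$, so it is not contained in the proper invariant subspace $\ker\cM\Pi$. Choose $X^0$ in this plane with $\cM\Pi X^0\ne0$. At a large time $t_1=\mathrm e^{\tau_1}$, prescribe $x=(X^0_1,0)$, $\dot x=0$ and $\lambda=X^0_3$, so that $X(\tau_1)=X^0$. The system is linear, so this solution extends back to $t_0$. The constants below do not depend on $t_1$.

Since $|w-e|\le C\|X\|$, Lemma~\ref{lem:basic} and \eqref{square} give
\[
H\ge-C\|X\|^2,\qquad H(\tau_1)\le C,\qquad H'\le C\|X\|^2-cT|e|^2 .
\]
Choose an inner product with $\ip{\cM X}{X}_*\le(\omega+\frac18)\|X\|_*^2$, and let $U=\|X\|_*^2+H/t$. For large $t$,
\[
U\ge(1-C/t)\|X\|_*^2,\qquad U'\le\big(2\omega+\tfrac12\big)U-ct|e|^2 .
\]
With $\hat\tau=\tau-\tau_1$, it follows that
\[
\|X\|\le C\mathrm e^{(\omega+1/4)\hat\tau},\qquad \int_{\tau_1}^{+\infty}\mathrm e^{-(2\omega+1/2)\hat\tau}\,t|e|^2\,d\tau\le C .
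\]
The Cauchy--Schwarz inequality then yields $\int_{\tau_1}^{+\infty}\mathrm e^{-(\omega-1/8)\hat\tau}\|\mathcal E\|\,d\tau\le Ct_1^{-1/2}$. By variation of constants,
\begin{equation}\label{asym}
X(\tau)=\mathrm e^{\cM\hat\tau}X^\infty+o(\mathrm e^{\omega\tau}),\qquad
X^\infty=\Pi X^0+\int_{\tau_1}^{+\infty}\mathrm e^{-\cM\hat\tau}\Pi\mathcal E\,d\tau=\Pi X^0+\cO(t_1^{-1/2}).
\end{equation}
For large $t_1$ we have $\cM X^\infty\ne0$. The rows of $\cM$ show that if the first or third component of $\mathrm e^{\cM\hat\tau}X^\infty$ were constant, all three would be. So both are nonconstant exponential polynomials whose exponents have real part $\omega\ge0$. Hence $x_1$ has no finite limit, and it is unbounded if $\omega>0$. Since $\mu'=qw$, \eqref{asym} also excludes $w=o(\mathrm e^{\omega\tau})$. This proves the assertions on the feasibility violation.

For \eqref{ALG}, prescribe the same data at index $K_0$ and put $t=\mathrm e^{\tau_k}$. By \eqref{dlog},
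\[
X^+=\mathrm e^{\cM\Delta\tau}X+h\mathcal E^+,\qquad \|\mathcal E^+\|\le C\big(|e^+|+\|X^+\|/t\big).
\]
Inequality \eqref{ddH}, which does not require \eqref{cond}, gives $\Delta U\le h[(2\omega+\frac12)U-ct|e|^2]^+$. Replacing the integrals by sums yields \eqref{asym} at the times $\tau_k$. Since $\Delta\tau\to0$, the same conclusions follow.
\end{proof}

\begin{remark}
For $\ell=1$, the unregularized system converges on the whole class exactly when $\alpha>(5+\sqrt{13})/2\approx4.30$. With $\alpha=4$, convergence on the whole class holds exactly when $a>22/27$. These values do not change when the penalty or the Hessian damping is increased.
\end{remark}

\section{Conclusion}\label{sec5}
For objectives that are convex only on the feasible set, system \eqref{DS} with $\alpha>3$ and $\epsilon(t)=a/t^2$, $a\ge0$, converges on all problems of defect $\ell$ if and only if $a>a^*(\alpha,\ell)$. In particular, sufficient viscous damping alone gives convergence, finite length and $o(t^{-2})$ rates, and the worst case over this nonlinear class is a bilinear problem in the plane. The implicit algorithm has the same convergence region when the objective is convex on every translate of the feasible set. We do not know whether this extra assumption can be removed. Finite dimensionality is used in Lemma~\ref{lem:cuts} and in \eqref{EB}, and we make no claim for Hilbert spaces.

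\begin{thebibliography}{99}
\bibitem{ALP} C.D. Alecsa, S.C. L\'aszl\'o, T. Pin\c ta, An extension of the second order dynamical system that models Nesterov's convex gradient method, Appl. Math. Optim. 84 (2021).
\bibitem{AW} K.M. Anstreicher, M.H. Wright, A note on the augmented Hessian when the reduced Hessian is semidefinite, SIAM J. Optim. 11 (2000).
\bibitem{ACPR} H. Attouch, Z. Chbani, J. Peypouquet, P. Redont, Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity, Math. Program. 168 (2018).
\bibitem{ACR} H. Attouch, Z. Chbani, H. Riahi, Combining fast inertial dynamics for convex optimization with Tikhonov regularization, J. Math. Anal. Appl. 457 (2018).
\bibitem{BN} R.I. Bo\c t, D.-K. Nguyen, Improved convergence rates and trajectory convergence for primal-dual dynamical systems with vanishing damping, J. Differential Equations 303 (2021).
\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, J. Geom. Anal. 25 (2015).
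\bibitem{HHF} X. He, R. Hu, Y.-P. Fang, Fast primal-dual algorithm via dynamical system for a linearly constrained convex optimization problem, Automatica 146 (2022).
\bibitem{HHXF1} X. He, N.-J. Huang, Y.-B. Xiao, Y.-P. Fang, Trajectory convergence and $o(t^{-2})$ rates for Nesterov accelerated primal-dual dynamics without Lipschitz gradient assumption, arXiv:2605.18236.
\bibitem{HHXF2} X. He, N.-J. Huang, Y.-B. Xiao, Y.-P. Fang, Convergence of iterates and improved rates for accelerated augmented Lagrangian methods for linearly constrained convex optimization, arXiv:2605.19467.
\bibitem{Hong} M. Hong, Decomposing linearly constrained nonconvex problems by a proximal primal dual approach: algorithms, convergence, and applications, arXiv:1604.00543.
\bibitem{LHX} H.-L. Li, X. He, Y.-B. Xiao, Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm, arXiv:2612.10930.
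\bibitem{LX} H.-L. Li, Y.-B. Xiao, Fast rates and strong convergence of Tikhonov-regularized mixed-order primal-dual dynamics for linearly constrained optimization without eventual ball conditions, arXiv:2609.06420.
\bibitem{LXHZ} H.-L. Li, Y.-B. Xiao, X. He, K. Zhao, Convergence rates of mixed primal-dual dynamical systems with implicit Hessian damping and Tikhonov regularization, arXiv:2610.39144.
\bibitem{MP} P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, Geom. Dedicata 38 (1991).
\bibitem{May} R. May, Asymptotic for a second-order evolution equation with convex potential and vanishing damping term, Turkish J. Math. 41 (2017).
\bibitem{ST} E. Stepanov, Y. Teplitskaya, Self-contracted curves have finite length, J. London Math. Soc. 96 (2017).
\bibitem{Su} W. Su, S. Boyd, E.J. Cand\`es, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, J. Mach. Learn. Res. 17 (2016).
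\bibitem{Sun} X. Sun, Z. Gao, L. He, K.L. Teo, Inertial primal-dual dynamics methods featuring implicit Hessian-driven damping for convex optimization problems in continuous and discrete time, arXiv:2608.25519.
\bibitem{Ye} H. Ye, L. Luo, Z. Zhou, T. Zhang, Multi-consensus decentralized accelerated gradient descent, arXiv:2005.00797.
\bibitem{ZF} G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968).
\bibitem{ZL} J. Zhang, Z.-Q. Luo, A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization, arXiv:2006.16440.
\end{thebibliography}

\end{document}
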